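# Local Invariant Causal Prediction under Arbitrary Noise: The Minimax Cost of Distribution-Free Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized invariant causal prediction (L-ICP) looks for the causal parents of a target whose regression coefficients change between environments while its noise law does not. Its error guarantee requires Gaussian noise. We remove this requirement and determine what doing so costs. Our test is valid in finite samples for every design and all exchangeable noise, without moment conditions. Suppose that each environment has $n$ observations and $k\ge1$ residual degrees of freedom, and that the residual variance has coefficient of variation $\eta$ across environments. For Gaussian covariates and $k\eta^2\le 1/8$, the number of environments that is necessary and sufficient for error probabilities $\delta$ has order

$$\Big(1+\frac{n}{k^2}\Big)\frac{\log(1/\delta)}{(k\eta^2)^2}.$$

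If the noise is known to be Gaussian, the first factor disappears. Distribution-free calibration is therefore free, up to constants, exactly when $k\gtrsim\sqrt n$. We also prove power for fixed designs and for nonlinear, non-Gaussian structural models.

## 1 Introduction

Invariant causal prediction (Peters et al., 2016) tests, for each set of covariates, whether it explains the target in the same way in all environments. Mey and Castro (2024) allow every environment its own linear model, so that only the noise is invariant. Their method, L-ICP, compares residual sums of squares using chi-squared quantiles. Their experiments show that Student-$t$ noise breaks its guarantee, and they leave calibration without normality open. They also prove that its power need not tend to one as environments accumulate.

To see the difficulty, take a fleet of machines, each observed briefly. Some machines have larger residuals than others. Perhaps a cause was omitted, or perhaps all sensors occasionally produce outliers. With long records we could inspect the outliers. With short records, the local fit absorbs most of the data and spreads each outlier over all residuals.

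We show that the two explanations can be separated with a single residual degree of freedom per environment. We also find, up to constants, how many environments this takes. The answer has a transition at $k\asymp\sqrt n$.

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 constructs the test and controls both kinds of error. Section 5 gives the matching lower bound, and Section 6 discusses limitations. The main proofs are in Appendix A.

## 2 Related work

The closest work is Mey and Castro (2024). Heinze-Deml et al. (2018) use Levene's test on residuals, whose calibration is approximate. Goddard et al. (2022) give lower bounds for invariant prediction with shared coefficients and Gaussian noise.

Box (1953) showed how sensitive variance tests are to kurtosis. Estimating cumulants from residuals, as our statistic does, goes back to Anscombe (1961) and McCullagh and Pregibon (1987). Li and Yao (2019) and Bai et al. (2016) give asymptotic tests of heteroscedasticity when the number $p$ of regressors is proportional to $n$.

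Finite-sample regression tests under exchangeable noise are due to Lei and Bickel (2021), Wen et al. (2022) and Guan (2024). Hilbert et al. (2025) extend the last of these to dispersion. These constructions eliminate the design together with permuted copies of it, which generically leaves no residual once $p$ exceeds about $n/2$. Our test has power up to $p=n-1$.

Our lower bound combines the sparse priors of Ingster et al. (2010) with the approximate normality of random projections (Diaconis and Freedman, 1984). Its two-copy calculation follows Reeves (2017), who treats Gaussian projection matrices. We need orthogonal projections and an exact cancellation at second order. Comparisons between permutations and product spaces, like our Lemma 2, appear in Filmus et al. (2024).

## 3 Setting

We observe $X^e\in\mathbb R^{n\times D}$ and $Y^e\in\mathbb R^n$ for $e\in[E]$, where $n>D$ and $n\ge4$. The set of parents is $S^*\subseteq[D]$.

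**Assumption 1.** For arbitrary $c^e$ and $\beta^e$,
$$Y^e=c^e\mathbf 1+X^e_{S^*}\beta^e+\varepsilon^e .$$
Given $(X^e_{S^*})_{e\in[E]}$, the $nE$ variables $\varepsilon^e_i$ are exchangeable.

This covers i.i.d. noise from any law, independent of the parents. The other covariates are unrestricted and may be descendants of the target.

### 3.1 Additional Notation

Fix a candidate set $S$ and put $k=n-|S|-1$. Let $P^e$ be the orthogonal projection onto the complement of $\operatorname{span}(\mathbf 1,X_S^e)$. If this span has dimension below $|S|+1$, we first enlarge it by a rule depending only on $X^e_S$. Thus $P^e$ has rank $k$. The residual vector is $r^e=P^eY^e$. We accept $S$ if $k=0$, which can only happen for $S=[D]$. Otherwise we set
$$K=k(k+2),\qquad v=v(k)=\frac1{k^2}+\frac n{k^4}.$$
For a centered law $F$ with variance $\sigma^2$ and moments $\mu_j$, define
$$V(F)=v\sigma^8+\frac{\mu_4^2}{n^2}+(1+v)\frac{\mu_8}{n^3}.$$
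We write $|\cdot|_j$ for vector norms, $|\cdot|=|\cdot|_2$, and $\|\cdot\|_j$ for $L^j$ norms. Constants in $\lesssim$ depend at most on the parameters $L$ and $\Lambda$ below. Throughout, $\delta\le1/8$.

## 4 Proposed Approach and Finite Sample Results

For one environment put
$$s=\frac{|r|^2}{k},\quad R=\frac{|r|^4}{K},\quad Q=|r|_4^4,\quad a=\sum_iP_{ii}^2,\quad b=\sum_{i,j}P_{ij}^4 .$$
Primes refer to a second environment. With $\bar a=(a+a')/2$, define
$$\Delta=b+b'-\frac{6\bar a^2}{K},\qquad G=Q-3\bar aR,\qquad g=\frac{2\bar a}{K\Delta}\,G,$$
and likewise $G'$ and $g'$. When $\Delta>0$, the statistic of the pair is
$$W=R+R'-2ss'-g-g'=(s-s')^2-\frac{2(s^2+s'^2)}{k+2}-g-g'.\tag{1}$$

**Lemma 1.** Fix the projections. Draw two centered laws i.i.d., with finite expected fourth moment, and then draw the errors of the two environments independently from them. Then $\mathbf EW=2\operatorname{Var}(\sigma^2)$. In particular, $\mathbf EW=0$ under any fixed common law.

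*Proof.* Under a law with fourth cumulant $\kappa$, we have $\mathbf Es=\sigma^2$, $\mathbf ER=\sigma^4+\kappa a/K$ and $\mathbf EQ=3\sigma^4a+\kappa b$. Hence $\mathbf E(G+G')=\Delta\,\mathbf E\kappa$, and $g+g'$ cancels the cumulant term of $R+R'$. ∎

The test only uses pairs whose designs are informative. Call a pair **$\Lambda$-regular** if $\Delta>0$ and both environments satisfy:

- **(R1)** $\sum_iP_{ii}^4\le\Lambda k^4/n^3$, and at most $n/100$ of the $P_{ii}$ are below $k/(\Lambda n)$.
- **(R2)** $\mathbf E_F[(s-\sigma^2)^4+g^2]\le\Lambda V(F)$ for i.i.d. errors from every centered $F$ with $\mu_8<\infty$.

Regularity depends only on the observed designs. Both sides of (R2) are polynomials in $\mu_2,\dots,\mu_8$, with coefficients computable in time polynomial in $n$. Checking it is a semialgebraic problem of fixed dimension.

> **Algorithm 1.** Input: the data, $\delta$, and constants $\Lambda,t\ge1$.
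>
> For each $S\subseteq[D]$:
> 1. Pair consecutive environments and keep the $\Lambda$-regular pairs. Form $\lceil6\log(1/\delta)\rceil$ disjoint blocks of $m$ pairs, with $m$ as large as possible. If $m<t(1+\sqrt v)$, accept $S$.
> 2. Otherwise, in each block, let $T$, $\bar s$ and $\Gamma$ be the averages of $W$, $s$ and $(s-s')^2$. If $k^4<n$, let $U$ be the average of $s^4$. If $k^4\ge n$, let $U$ be $n^5/k^8$ times the average of all $(r_i^e)^8$. Put
> $$\hat V=v\bar s^4+\Gamma^2+(1+v)U .$$
> 3. A block votes if $T>t(\hat V/m)^{1/2}$. Reject $S$ if at least half of the blocks vote.
>
> Return the intersection $\tilde S$ of the accepted sets, or $\emptyset$ if there are none.

### 4.1 Control of false positives

**Theorem 1.** For every $\Lambda$ there is a constant $t=t(\Lambda)$ such that, under Assumption 1, $S^*$ is rejected with probability at most $\delta$. This holds for all $n$, $D$, $E$ and all designs. Consequently $\mathbf P(\tilde S\subseteq S^*)\ge1-\delta$.

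***Sketch Proof.*** *Condition on the empirical law $\hat F$ of the errors in a block. It has all moments, and $T^2$ has order at most $V(\hat F)/m$. Although $\hat F$ is unobserved, a large error at a random position is rarely hidden by the regression. This makes a multiple of $\hat V$ an upper confidence bound for $V(\hat F)$.*

We use this $t$ from now on.

### 4.2 Control of false negatives

For power, we treat the environments as a sample from a population of environments.

**Assumption 2** (for a set $S$). We have $Y^e=c^e\mathbf 1+X_S^e\gamma^e+\varepsilon^e$. Centered laws $F_e$ with variances $\sigma_e^2$ are drawn i.i.d., and given these, the errors $\varepsilon^e_i\sim F_e$ are independent. In units where $\mathbf E\sigma_e^2=1$,
$$\eta^2:=\operatorname{Var}(\sigma_e^2)>0,\qquad \mathbf E(\varepsilon^e_i)^8\le L,\qquad\mathbf E(\sigma^2_e-1)^4\le L\eta^4 .$$

**Theorem 2.** For every $L$ and $\Lambda\ge\Lambda_0(L)$ there is a constant $C$ with the following property. Let Assumption 2 and one of these conditions hold.

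- **(a) Gaussian design.** The $P^e$ are i.i.d. uniform rank-$k$ projections of $\mathbf 1^\perp$, independent of the laws and errors.
- **(b) Fixed design.** The $P^e$ are deterministic, $n\ge C$ and $k\ge n/L$. At most $n/100$ diagonal entries of each $P^e$ are below $1/L$.
- **(c) General structural model.** Row laws are drawn i.i.d., each environment consists of $n$ independent rows from its law, and $\varepsilon^e$ is the population least-squares error. Under each row law, the whitened version $z$ of $(1,X_S)$ satisfies $\mathbf E\langle z,u\rangle^{16}\le L$ for unit vectors $u$. Also $\mathbf E(\varepsilon_i^e)^{16}\le L$ and $n\ge C(\eta^{-2}+(|S|+1)/\eta)$.

Then Algorithm 1 rejects $S$ with probability at least $1-\delta$ whenever
$$E\ge C\Big(1+\frac{v}{\eta^4}\Big)\log\frac1\delta.\tag{2}$$

Condition (a) holds when the rows of $X^e_S$ are i.i.d. nondegenerate Gaussian and independent of the errors, with any environment-specific means and covariances. It therefore covers every $S$ in a linear Gaussian structural model, including sets with descendants. In (c), the error may depend on $X_S$, and the covariate mechanisms may be nonlinear.

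A union bound gives exact recovery.

**Corollary 1.** Let Assumption 1 hold. Suppose every $S\not\supseteq S^*$ satisfies Assumption 2 with $\eta\ge\eta_0$, and one of (a)–(c). Take $\alpha\le 1/8$ and $\delta=\alpha2^{-D}$. Then $\mathbf P(\tilde S=S^*)\ge1-\alpha$ whenever
$$E\ge C\big(1+v(n-D)/\eta_0^4\big)\big(D+\log(1/\alpha)\big).$$

## 5 On the cost of unknown noise

**Theorem 3.** There are absolute constants $c,L_0>0$ such that the following holds for $k\eta^2\le1/8$. Let $X_S$ have i.i.d. standard Gaussian entries, independent of the errors. Consider tests based on $(X_S,Y)$ with power at least $1-\delta$ whenever Assumption 2 holds with $L=L_0$, Gaussian laws $F_e$ and heterogeneity at least $\eta$.

1. If the test has level $\delta$ under every common i.i.d. noise law, then
$$E\ge c\,\frac{v}{\eta^4}\log\frac1\delta=c\Big(1+\frac n{k^2}\Big)\frac{\log(1/\delta)}{(k\eta^2)^2}.\tag{3}$$
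2. If level $\delta$ is required only under Gaussian noise, the necessary and sufficient number of environments has order $(k\eta^2)^{-2}\log(1/\delta)$.

Bound (3) also applies to parent discovery. Take $S=[D-1]$ and any estimator with $\mathbf P(\tilde S\subseteq S^*)\ge1-\delta$ under Assumption 1. It needs (3) to find the parent $D$ with probability $1-\delta$ in all linear Gaussian models for which $S$ is one of the alternatives above.

Since $v/\eta^4\ge1$ in this range, (2) and (3) match in all of $n$, $k$, $\eta$ and $\delta$.

***Sketch Proof.*** *Add rare symmetric spikes to Gaussian noise. Their number varies between environments, and after projection they resemble an increase in variance. The divergence from a Gaussian scale mixture is a power series in the overlap of two spike patterns. Comparison with uniformly oriented spikes cancels its terms below degree four, leaving $O(k^4\eta^4/n)$ per environment.*

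## 6 Discussion

**Choosing the size of environments.** When $k$ is bounded, unknown noise multiplies the required number of environments by order $n$. Taking $n\ge D+\sqrt D$ reduces this factor to a constant for every proper subset of the covariates.

**Strong heterogeneity.** Theorem 2 does not restrict $k\eta^2$, but Theorem 3 does. We have not determined the optimal rate when $k\eta^2$ is large.

**Practical limitations.** The constant $t$ supplied by the proof is conservative, and we make no claim about numerical performance. The test targets differences in variance, and the search over sets remains exponential in $D$. Assumption 1 does not cover feedback from the noise to later values of the parents.

# Appendix

## A Proofs

We use four standard inequalities. In the first three, $\varepsilon$ has centered i.i.d. entries.

- **(I1)** $\mathbf E\langle u,\varepsilon\rangle^8\lesssim\mu_8|u|^8$ (Marcinkiewicz–Zygmund).
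- **(I2)** For a projection $P$ of rank $j$, $\mathbf E(|P\varepsilon|^2/j-\sigma^2)^4\lesssim\mu_4^2/j^2+\mu_8/j^3$ (Bai and Silverstein, 2010, Lemma B.26).
- **(I3)** For fixed vectors $u_i$, $\mathbf E|\sum_i\varepsilon_iu_i|_4^8\lesssim(\mathbf E|\sum_i\varepsilon_iu_i|_4)^8+\mu_8\sum_i|u_i|_4^8$ (Hoffmann-Jørgensen; Ledoux and Talagrand, 1991, Chapter 6).
- **(I4)** On the unit sphere of $\mathbb R^j$ and on $SO(j)$, $j\ge2$, we have $\|f-\mathbf Ef\|_8\lesssim j^{-1/2}\|\,|\nabla f|\,\|_8$. This is the Poincaré inequality (see Meckes, 2019), applied to the first, second and fourth powers of $f-\mathbf Ef$.

### A.1 Proof of Theorem 1

Condition on the designs and on the multiset of errors in each block. The blocks are then independent, and within each block the errors are uniformly permuted.

Fix a block with values $x_1,\dots,x_N$, where $N=2mn$. Since $P^e\mathbf 1=0$, we may assume $\sum_ux_u=0$. Let $\hat F$ be their empirical law, with moments $\sigma^2,\mu_4,\mu_8$, and put $V=V(\hat F)$. If $\sigma=0$ the block does not vote, so assume $\sigma>0$. Write $\mathbf E^*$ for expectation under i.i.d. sampling from $\hat F$.

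**Lemma 2.** Every polynomial $f$ of degree at most four in the errors satisfies $\mathbf Ef^2\lesssim\mathbf E^*f^2$.

*Proof.* Let $1,\varphi_1,\varphi_2,\dots$ be an orthonormal basis of the polynomials of degree at most four in $L^2(\hat F)$. On the support, $f$ is a constant plus a bounded number of terms $\sum_IA_I\varphi_I$. Here $I=\{i_1<\dots<i_w\}$ and $\varphi_I=\prod_{h\le w}\varphi_{l_h}(\varepsilon_{i_h})$, with $w\le4$ and $(l_h)$ fixed within a term. Since $\mathbf E^*f^2$ is the sum of all squared coefficients, it suffices to treat one term.

Suppose $|I\cup J|=w+j$. Then $\mathbf E\varphi_I\varphi_J$ is a sum over $w+j$ distinct labels, divided by a number of order $N^{w+j}$. Inclusion–exclusion writes this sum as a bounded combination of products of sums $\sum_u\prod\varphi_l(x_u)$, with $2w$ factors $\varphi_l$ in each product. A sum with one factor vanishes. A sum with $h\ge2$ factors has absolute value at most $N^{h/2}$. Thus $|\mathbf E\varphi_I\varphi_J|\lesssim N^{-j}$.

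Each $I$ has $O(N^j)$ such partners $J$. The inequality $2|A_IA_J|\le A_I^2+A_J^2$ finishes the proof. ∎

**Lemma 3.** With probability at least $0.94$, we have $\mu_8/n^3\lesssim U+\min(1,v)\sigma^8$.

*Proof.* Put $A=800\Lambda$. Suppose label $u$ lands at position $i$ of an environment. The other errors are sampled without replacement from the remaining labels, and $\sum_{j\ne i}P_{ij}=-P_{ii}$. So $r_i$ has conditional mean $P_{ii}x_uN/(N-1)$. Its conditional variance is at most $\frac{N\sigma^2}{N-2}\sum_{j\ne i}P_{ij}^2\le2P_{ii}\sigma^2$.

Call $u$ *seen* if $P_{ii}\ge k/(\Lambda n)$ and $|r_i|\ge P_{ii}|x_u|/2$. By (R1) and Chebyshev's inequality, a label with $x_u^2>A\sigma^2n/k$ is unseen with probability at most $0.01+8\Lambda/A=0.02$.

*Case $k^4\ge n$.* Call these labels large. By Markov's inequality, with probability at least $0.96$ the seen ones carry at least half of $\sum_{\rm large}x_u^8$. Then
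$$\sum_ux_u^8\lesssim(n/k)^8\sum_{e,i}(r_i^e)^8+N(\sigma^2n/k)^4 .$$
Divide by $Nn^3$ and use $n/k^4\le\min(1,v)$.

*Case $k^4<n$.* Now call $u$ large if $x_u^2>A\sigma^2n$. There are at most $N/(An)$ large labels. So a given one shares its environment with another with probability at most $1/A\le0.01$. With probability at least $0.94$, those that are seen and alone carry at least half of $\sum_{\rm large}x_u^8$. For each of them, $s\ge r_i^2/(kP_{ii})\ge x_u^2/(4\Lambda n)$. The small labels contribute at most $(A\sigma^2n)^3N\sigma^2$. Hence $\sum_ux_u^8\lesssim Nn^3(U+\sigma^8)$, and $v>1$ in this case. ∎

**Proof of Theorem 1.** Under $\mathbf E^*$ the pairs are independent. Lemma 1, (1) and (R2) give
$$\mathbf E^*T^2\lesssim V/m,\qquad\mathbf E^*(\bar s-\sigma^2)^2\lesssim\sqrt V/m,\qquad\operatorname{Var}^*\Gamma\lesssim V/m .$$
Since $k^2/n\le a\le k$,
$$\operatorname{Var}^*s=\frac{(\mu_4-\sigma^4)a+2\sigma^4(k-a)}{k^2}\ge\frac{\mu_4-\sigma^4}n .$$
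Therefore $\mathbf E^*\Gamma\ge2(\mu_4-\sigma^4)/n$.

Apply Lemma 2 and Markov's inequality to $T$, $\bar s-\sigma^2$ and $\Gamma-\mathbf E^*\Gamma$. With probability at least $0.9$,
$$T^2\lesssim\frac Vm,\qquad\sigma^8\lesssim\bar s^4+\frac V{m^2},\qquad\frac{\mu_4^2}{n^2}\lesssim\Gamma^2+\frac{\sigma^8}{n^2}+\frac Vm .$$
Combine these with Lemma 3, using $n^{-2}\le v$ and $(1+v)\min(1,v)\le2v$. With probability at least $0.8$,
$$V\lesssim\hat V+\Big(\frac v{m^2}+\frac1m\Big)V\le\hat V+\frac2tV .$$
For large $t$, the last term can be absorbed on the left. On the same event we then have $T^2\le t^2\hat V/m$, so each block votes with probability at most $0.2$. Hoeffding's inequality bounds the rejection probability by $\exp(-0.18\cdot6\log(1/\delta))\le\delta$. ∎

### A.2 Proof of Theorem 2

The symmetric tensors of the quartic forms $Q$ and $|r|^4$ have squared norms $b$ and $K/3$, and inner product $a$. Hence $b\ge3a^2/K$, and $\Delta$ is the sum of the squared tensor norms of $G$ and $G'$. Moreover,
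$$\Delta=\Big(b-\frac{3a^2}K\Big)+\Big(b'-\frac{3a'^2}K\Big)+\frac{3(a-a')^2}{2K}.\tag{4}$$

**Lemma 4.** There are absolute constants $\Lambda_0,c_0>0$ such that two independent uniform projections form a $\Lambda_0$-regular pair with probability at least $c_0$.

*Proof.* Put $d=n-1$ and $\theta=k/n$.

*Step 1: a fixed error vector.* We claim that for $x\in\mathbf 1^\perp$,
$$\|G(x)\|_4\lesssim\theta^4|x|_4^4+\theta^2n^{-3/2}|x|^4.\tag{5}$$
Take $|x|=1$. Then $Px=\sqrt B\,y$, where $y=\sqrt B\,x+\sqrt{1-B}\,z$. Here $B\sim\mathrm{Beta}(k/2,(d-k)/2)$, with $B=1$ if $k=d$. The vector $z$ is independent of $B$ and uniform on the unit sphere of $\{\mathbf 1,x\}^\perp$. We have $\mathbf EB^2=K/(d(d+2))$, $\|dB/k-1\|_4\lesssim k^{-1/2}$, and $\|B\|_j\lesssim\theta$ for each fixed $j$.

With $\pi_i=1-1/n-x_i^2$, we have $\mathbf Ez_i^2=\pi_i/(n-2)$ and $\mathbf Ez_i^4=3\pi_i^2/(n(n-2))$. Thus, using $1/n\le|x|_4^4\le1$,
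$$\mathbf E\big[|y|_4^4\mid B\big]=B^2|x|_4^4+\frac{3(1-B^2)}n+O\Big(\frac{B|x|_4^4}n+\frac1{n^2}\Big)=\frac3n+O\big(B^2|x|_4^4+n^{-2}\big).$$
The gradient of $|y|_4^4$ in $z$ has norm at most $4|y|_6^3\lesssim B^{3/2}|x|_4^3+|z|_6^3$. The last term has $L^8$ norm $O(1/n)$. By (I4) and Young's inequality,
$$\big\||y|_4^4-3/n\big\|_8\lesssim\theta^2|x|_4^4+n^{-3/2}.$$
Each $P_{ii}$ is distributed as $(d/n)B$, so $\mathbf Ea/K=(n-1)/(n(n+1))$. The gradient of $a$ under rotations of $P$ has norm at most $4(\sum_iP_{ii}^3)^{1/2}$. Hence (I4) gives $\|a-\mathbf Ea\|_8\lesssim\theta^{3/2}$, and so $\|\bar a/K-1/n\|_8\lesssim n^{-3/2}$. Since $G(x)=B^2(|y|_4^4-3\bar a/K)$, Hölder's inequality proves (5).

*Step 2: the mean of $\Delta$.* Dropping the second bracket in (4) gives $\mathbf E\Delta\ge\mathbf Eb-3(\mathbf Ea)^2/K$. For unit vectors $x,y\in\mathbf 1^\perp$ with inner product $\rho$,
$$x^\top Py=\tfrac12\big(\rho(B_1+B_2)+B_1-B_2\big),$$
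where $B_1,B_2$ are the diagonal entries of $P$ in the orthogonal directions $x\pm y$. So $\mathbf E(x^\top Py)^4$ is an even quartic in $\rho$. By Jensen's inequality, its leading coefficient is at least $(k/d)^4$.

We average this quartic in two ways.

- Over the $n^2$ pairs of centered, normalized coordinate vectors, the average is $n^2d^{-4}\,\mathbf Eb$. Here $\rho^2$ has mean $1/d$ and $\rho^4$ has mean at least $1/n$.
- Over independent uniform $x,y$, the average is $3K/(d(d+2))^2=n^2d^{-4}\cdot3(\mathbf Ea)^2/K$. Here $\rho^2$ has mean $1/d$ and $\rho^4$ has mean $3/(n^2-1)\le4/(5n)$.

Subtracting gives $\mathbf E\Delta\ge n\theta^4/5$.

*Step 3: the second moment of $\Delta$.* We show $\|\Delta\|_2\lesssim n\theta^4$. If $n\theta^4\ge1$, note that $\Delta$ is the sum of $G+G'$ over the $n$ centered coordinate vectors, and apply (5).

If $n\theta^4<1$, take standard Gaussian errors. The fourth Hermite components show that $24\Delta\le\mathbf E_\varepsilon[G^2+G'^2]$. Then (5) gives $\|\Delta\|_2\lesssim n^2\theta^8+n\theta^4\lesssim n\theta^4$.

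By the Paley–Zygmund inequality, $\Delta\ge n\theta^4/10$ with probability at least an absolute constant $2c_0$.

*Step 4: all noise laws at once.* Define
$$h_F(P,P')=\mathbf E_F\big[(s-\sigma^2)^4+G^2/(n^4\theta^8)\big].$$
Let $x$ be the error vector with its sample mean removed. Hölder's inequality gives $\mu_4^2/n^2\le\sigma^8+\mu_8/n^3$, so (I2) yields $\mathbf E(|x|^2/d)^4\lesssim\sigma^8+\mu_8/n^3$. Also $\mathbf E|x|_4^8\lesssim n^2\mu_4^2+n\mu_8$. Combine these with (5), (I2) and $s=(|x|^2/d)(dB/k)$. Averaging over the projections gives $\|h_F\|_1\lesssim V(F)$.

Each $h_F$ is a linear combination of seven fixed continuous functions, one for each product of centered moments of total degree eight. By Auerbach's lemma, their span in $L^1$ has a basis $(h_j)$ of unit vectors whose coordinate functionals have norm one. Therefore, simultaneously for all $F$,
$$h_F\lesssim V(F)\,Z,\qquad Z=\sum_j|h_j|,\qquad\mathbf EZ\le7 .$$

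The variables $Z$, $n\bar a/K$ and $n^3k^{-4}\sum_iP_{ii}^4$ have bounded means. Writing $B$ as a ratio of chi-squared variables shows that $\mathbf P(P_{ii}<k/(\Lambda n))\to0$ as $\Lambda\to\infty$, uniformly in $n$ and $k$. By Markov's inequality, outside an event of probability $c_0$, these three variables are bounded and (R1) holds, for both environments.

If also $\Delta\ge n\theta^4/10$, then $|g|\lesssim|G|/(n^2\theta^4)$, and (R2) follows. ∎

**Lemma 5.** Under the design conditions of (b), every pair is $\Lambda_0(L)$-regular, and $|g|\lesssim Q/n^2$.

*Proof.* Condition (R1) is immediate. By (4), $b\ge k^4/n^3$ and $a\le k$, we have $\Delta\ge k^4/n^3-3\gtrsim n$. Also $\bar a/K\le1/k$ and $\bar aR\le nQ/k$. This proves the bound on $g$. Since $\mathbf EQ\lesssim n\mu_4$, (I3) gives $\mathbf EQ^2\lesssim n^2\mu_4^2+n\mu_8$. Together with (I2), this proves (R2). ∎

**Proof of Theorem 2, cases (a) and (b).** By Lemmas 4 and 5 and a binomial tail bound, a constant fraction of the pairs is regular, except with probability $\delta/2$. Condition on such projections. Then $m$ is a large multiple of $1+v/\eta^4$. Since $\eta^4\le L$, it exceeds $t(1+\sqrt v)$.

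Assumption 2 gives $\mathbf EV(F_e)\lesssim v$. By (I1), $\mathbf Es^4\lesssim1$ and $\mathbf Er_i^8\lesssim P_{ii}^4$. With (R1), this gives $(1+v)\mathbf EU\lesssim v$. By (R2), $\mathbf E(s-s')^4\lesssim\eta^4+v$ and $\mathbf Eg^2\lesssim v$. Lemma 1 and (1) now give
$$\mathbf ET\ge\eta^2,\qquad\operatorname{Var}T\lesssim(\eta^4+v)/m,\qquad\mathbf E\hat V\lesssim\eta^4+v.\tag{6}$$
For large $C$, each block therefore satisfies $T>\eta^2/2>t(\hat V/m)^{1/2}$ with probability at least $0.99$. By Hoeffding's inequality, $S$ is accepted with conditional probability at most $\delta/2$.

**Case (c).** Put $p=|S|+1$ and $\nu=n^{-1/2}+p/n$. Taking $C$ large makes $\nu/\eta$ and $p/n$ as small as needed. Since $\sum_i(1-P_{ii})=p$, at most $2p$ diagonal entries are below $1/2$. So Lemma 5 applies to every realization, and no pair is discarded as irregular.

Let $H=I-P$, and let $z_i$ be the whitened rows. We use Oliveira (2016, Theorem 1.1). For i.i.d. isotropic vectors with bounded directional fourth moments, and $n$ above a constant multiple of $p$, it gives $n^{-1}\sum_iz_iz_i^\top\succeq I/2$ with probability $1-O(e^{-cn})$. On this event, $|H\varepsilon|^2\le2|\sum_iz_i\varepsilon_i|^2/n$. Off it, use $|H\varepsilon|\le|\varepsilon|$.

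The $z_i\varepsilon_i$ are centered given the row law. Applying (I1) to each coordinate, and Cauchy–Schwarz on the exceptional event, gives $\mathbf E|H\varepsilon|^8\lesssim p^4$. Since $r=\varepsilon-H\varepsilon$ and $|r|^2=|\varepsilon|^2-|H\varepsilon|^2$,
$$\|s-\sigma_e^2\|_4\lesssim\nu,\qquad\|g\|_2\lesssim\frac{n+p^2}{n^2}\le\nu^2,\qquad\mathbf EU\lesssim\frac{n+p^4}{n^4}\le\nu^4 .$$
By (1), $\|W-(\sigma^2-\sigma'^2)^2\|_2\lesssim\eta\nu+\nu^2$. Hence (6) holds again, and we conclude as before. ∎

### A.3 Proof of Theorem 3

**Reduction.** Under both hypotheses, draw the intercepts and coefficients i.i.d. from $\mathcal N(0,w^2)$. The data are equivalent to the designs, residuals and fitted coefficients. As $w\to\infty$, replacing the fitted coefficients by the true ones changes this joint law by $o(1)$ in total variation. The true coefficients are independent of the designs and residuals.

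Let $\Theta\in\mathbb R^{k\times n}$ have as rows a uniformly chosen orthonormal basis of the range of $P$. It is a uniform frame in $\mathbf 1^\perp$, independent of $\varepsilon$. The design and residual can be generated from $(\Theta,\Theta\varepsilon)$ by the same kernel under both hypotheses.

Let $\mathcal K$ be the Kullback–Leibler divergence, in either direction, between the null and alternative laws of $(\Theta,\Theta\varepsilon)$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-E\mathcal K}$, so
$$E\ge\frac{\log(1/\delta)}{3\mathcal K}.\tag{7}$$

**A Gaussian null.** Compare variance $1$ with the equiprobable variances $1\pm\eta$. The chi-squared divergence gives
$$\mathcal K\le\tfrac12\big[(1-\eta^2)^{-k/2}+(1+\eta^2)^{-k/2}\big]-1\lesssim k^2\eta^4 .$$
This proves necessity in part 2. It also proves (3) if $k>\sqrt n$ or $n<100$. Assume from now on that $k\le\sqrt n$ and $n\ge100$, and put $d=n-1$.

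**A null with rare spikes.** Set $\lambda=\max(1,8k^2\eta^2)$ and $h=(8\eta^2/\lambda)^{1/2}$. Then $1\le\lambda\le k$ and $kh\le1$. Let the $\xi_i$ be i.i.d., equal to $\pm1$ with probability $\lambda/(2n)$ each and to $0$ otherwise. The null noise is
$$\varepsilon_i=\zeta_i+\sqrt{hd}\,\xi_i,$$
with independent standard Gaussian $\zeta_i$. Let $J=\sum_i|\xi_i|$, let $x$ be the projection of $\sqrt{hd}\,\xi$ onto $\mathbf 1^\perp$, and put
$$q=|x|^2/d=h\Big(J-\frac{(\sum_i\xi_i)^2}n\Big),\qquad\tau=1+q .$$

Under the alternative, each environment has Gaussian noise whose variance is an independent copy of $\tau$. We have $1\le\mathbf E\tau\le2$ and
$$\operatorname{Var}\tau\ge\operatorname{Var}\mathbf E[\tau\mid J]=h^2(1-1/n)^2\lambda(1-\lambda/n)\ge4\eta^2 .$$
Binomial moments give $\|\tau\|_4\lesssim1$ and $\|\tau-\mathbf E\tau\|_4\lesssim h\sqrt\lambda$. So Assumption 2 holds with an absolute $L_0$ and heterogeneity at least $\eta$. By (7), it remains to prove $\mathcal K\lesssim k^4\eta^4/n$.

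**Comparison with a Gaussian matrix.** Fix orthonormal $u_1,u_2\in\mathbf 1^\perp$. The $k\times2$ matrix $A=\sqrt d\,(\Theta u_1,\Theta u_2)$ has density
$$\frac{\Gamma_2(d/2)}{(\pi d)^k\,\Gamma_2((d-k)/2)}\det(I-A^\top A/d)^{(d-k-3)/2}$$
on $A^\top A\prec dI$, where $\Gamma_2$ is the bivariate gamma function (Eaton, 1989, Chapter 7). The constant is at most $(2\pi)^{-k}$. The function $(1-z/d)^{(d-k-3)/2}e^{z/2}$ is maximized at $z=k+3$, where it is at most $e^{(k+3)^2/(2d)}$. Apply this to both eigenvalues of $A^\top A$. The density is then at most $M$ times the standard Gaussian density, where
$$M=e^{(k+3)^2/d}=1+O(k^2/n).\tag{8}$$

**A power series for the divergence.** Condition on the orbit of $\xi$ under permutations and a global sign change. This fixes $J$ and $q$. Let $\chi^2$ be the divergence of the conditional null law from $\mathrm{law}(\Theta)\otimes\mathcal N(0,\tau I_k)$. By convexity, $\mathcal K\le\mathbf E\chi^2$. If $q=0$ then $\chi^2=0$, so assume $q>0$.

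Write $\phi_\tau$ for the density of $\mathcal N(0,\tau I_k)$. Gaussian integration gives
$$\int\frac{\phi_1(z-y)\phi_1(z-y')}{\phi_\tau(z)}\,dz=\Big(\frac{\tau^2}{1+2q}\Big)^{k/2}\exp\Big(\frac{|y+y'|^2}{4(1+2q)}-\frac{|y-y'|^2}4\Big).$$
Let $x'$ be a conditionally independent copy of $x$, and put $\rho=\langle x,x'\rangle/(dq)$. The vectors $x\pm x'$ are orthogonal. Taking $y=\Theta x$ and $y'=\Theta x'$ therefore gives $1+\chi^2=\mathbf Ef(\rho)$, where
$$f(\rho)=\Big(\frac{\tau^2}{1+2q}\Big)^{k/2}\mathbf E\exp\Big(\frac q2\Big[\frac{(1+\rho)|A_1|^2}{1+2q}-(1-\rho)|A_2|^2\Big]\Big)$$
and $A_1,A_2$ are the columns of $A$.

The exponent is affine in $\rho$ with nonnegative slope. So each Taylor coefficient $f_j$ is the expectation of a nonnegative function of $A$. For a standard Gaussian matrix $A$, the same formula evaluates to $(1-q\rho/\tau)^{-k}$. Thus (8) gives
$$0\le f_j\le M\binom{k+j-1}j(q/\tau)^j.\tag{9}$$

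Let $\rho_0$ be the inner product of two independent uniform unit vectors in $\mathbf 1^\perp$. By the same calculation, $\mathbf Ef(\rho_0)-1$ is the chi-squared divergence of $\sqrt qA_1+\mathcal N(0,I_k)$ from $\mathcal N(0,\tau I_k)$. By (8), the divergence of $A_1$ from $\mathcal N(0,I_k)$ is at most $M-1$. Its moments up to degree three are Gaussian. Adding the Gaussian noise multiplies squared Hermite coefficients of degree $j$ by $(q/\tau)^j$. Hence
$$\mathbf Ef(\rho_0)-1\lesssim q^4k^2/n.\tag{10}$$

Both $\rho$ and $\rho_0$ are symmetric. Both have second moment $1/d$, since permutation invariance makes $x$ isotropic in $\mathbf 1^\perp$. Thus only even degrees $j\ge4$ contribute to $\mathbf Ef(\rho)-\mathbf Ef(\rho_0)$. Use (9), Taylor's theorem and $(1-q|\rho|/\tau)^{-1}\le1+q|\rho|$ to get
$$\mathbf Ef(\rho)-\mathbf Ef(\rho_0)\lesssim k^4\,\mathbf E\big[(q\rho)^4e^{5kq|\rho|}\big].\tag{11}$$

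**The overlap.** Let $O$ be the number of common spike positions of the two copies. Then $q|\rho|\le h(O+J^2/n)$. The variable $O$ is hypergeometric, and Hoeffding's comparison with the binomial gives $\mathbf Ee^{6O}\le\exp((e^6-1)J^2/n)$. Since $kh\le1$ and $z^4e^{5z}\lesssim e^{6z}-1$ for $z\ge0$, the right side of (11) is at most a constant times
$$(kh)^4\big(e^{C_1J^2/n}-1\big),\qquad C_1=e^6+5 .$$

Now average over $J\sim\mathrm{Bin}(n,\lambda/n)$, and put $C_2=2e^{1+C_1}$. The values $J\le C_2\sqrt n$ contribute $O(\mathbf EJ^2/n)=O(\lambda^2/n)$ to the mean of the bracket. For $C_2\sqrt n<j\le n$, we use $\lambda\le\sqrt n$ to get
$$\mathbf P(J=j)\,e^{C_1j^2/n}\le(e^{1+C_1}\lambda/j)^j\le2^{-j}.$$
These terms sum to $O(1/n)$. Adding (10), with $\mathbf Eq^4\lesssim h^4\lambda^4$ and $1\le\lambda\le k$, we obtain
$$\mathcal K\lesssim\frac{k^4h^4\lambda^2}n+\frac{k^2h^4\lambda^4}n\lesssim\frac{k^4\eta^4}n .$$
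This proves (3).

**Sufficiency in part 2.** Under Gaussian laws $F_e$ with heterogeneity $\eta'\ge0$, the statistic $R+R'-2ss'$ has mean $2\eta'^2$ and second moment $O(\eta'^4+k^{-2})$. Use all pairs, and let a block vote when its average of this statistic exceeds $C\bar s^2/(k\sqrt m)$. For large $m$, we have $\bar s\in[1/2,2]$ with probability close to one. Chebyshev's inequality and the majority vote bound both errors by $\delta$ once $m$ is a large multiple of $(k\eta^2)^{-2}$.

**Parent discovery.** Both alternatives above have $\sigma_e^2>1/2$. We can therefore realize their errors as
$$(\sigma_e^2-\tfrac12)^{1/2}X_D^e+\mathcal N(0,\tfrac12I_n),$$
with an independent standard Gaussian parent $X_D^e$. Under the null, generate $X_D^e$ from $(X_S^e,Y^e)$ using its conditional law under the alternative. This leaves the total variation distance unchanged, and the null satisfies Assumption 1 with $S^*=S$. Thus $\mathbf 1\{D\in\tilde S\}$ is a test with both errors at most $\delta$, and (7) applies to it. ∎
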